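# A short proof of the worst-case complexity bound of nonlinear stepsize control methods for convex smooth unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Garmanjani proved that Nonlinear Stepsize Control (NSC) algorithms, with bounded model Hessians and stepsize powers summing to one, need $\mathcal{O}(\epsilon^{-1})$ iterations to reach gradient norm at most $\epsilon$ on a smooth convex function with a bounded initial level set. We give a short, self-contained proof of the general theorem behind this bound, with explicit constants. It consists of one lemma on the decrease at successful iterations and one elementary integral. It needs neither a convergence rate for the function values nor a division of the run into two phases.

**KEYWORDS**

nonlinear stepsize control, worst-case complexity, convex optimization, trust-region methods

**AMS CLASSIFICATION**

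90C25, 90C30, 90C60, 65K05

## 1. Introduction

This note concerns the problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1}$$

where $f$ is continuously differentiable and bounded from below, the case of interest being that of convex $f$. We study the worst-case complexity (WCC) of reaching a point where $\|\nabla f\|$, or a more general criticality measure, is at most $\epsilon$. The algorithms are those of Toint's Nonlinear Stepsize Control (NSC) framework [14], which contains trust-region methods and adaptive cubic regularization (ARC).

For convex $f$, a bound of $\mathcal{O}(\epsilon^{-1})$ iterations for bringing the *function gap* below $\epsilon$ was obtained by Cartis et al. [2] for ARC and by Grapiglia et al. [8] for NSC. Recent convex analyses of trust-region methods [5, 12, 13] also measure progress by this gap. For the *gradient norm*, the bound $\mathcal{O}(\epsilon^{-1})$ was given by Nesterov [11] for the gradient method and by Garmanjani [6, Theorem 3.3] for NSC. A multiobjective counterpart appears in [7].

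The proof in [6], which is the only one we know for NSC, rests on two lemmas adapted from [8] and stated without proof. One bounds the stepsize parameter from below in terms of $\epsilon$. The other is the sublinear convergence rate of the function gap, a complexity theorem in its own right. Following [11], the successful iterations are then divided into two halves. The rate is applied to the first half, and an iteration with small decrease is selected from the second. Two cases are finally examined, according to which term is active in the model decrease.

We replace these steps by a single count. Each successful iteration moves the gap across an interval, and we show that this interval contributes at least a fixed amount to one integral, whose total value is $\mathcal{O}(\epsilon^{-1})$. Everything is derived directly from the algorithm and the assumptions.

Both ingredients have precedents. That a small radius forces a very successful iteration is classical [3, 14], and Diouane et al. [4, 5] bound the trust-region radius from below through the smallest gradient norm seen so far. Lemma 2.1 is the NSC form of that argument. Counting steps by integrating the reciprocal of the guaranteed progress appears in Karp et al. [9] and in variable drift analysis [10], and is related to the use of desingularizing functions [1]. Our contribution is to observe that the stopping test and the bound supplied by convexity fit into the same integrand, so that the rate for the gap and the two-phase argument can both be discarded.

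Section 2 states the algorithm and proves the lemma. Section 3 proves the theorem and its consequences, and Section 4 concludes.

**Notation.** Norms are Euclidean, $|\cdot|$ denotes cardinality, and $f_*=\inf f$. Constants hidden in $\mathcal{O}(\cdot)$ depend on neither $\epsilon$ nor the iteration counter.

## 2. The NSC framework and a preliminary result

Let $\phi,\psi,\chi:\mathbb{R}^n\to[0,\infty)$ be criticality measures, and write $\phi_k,\psi_k,\chi_k$ for their values at $x_k$. The basic example is $\phi=\psi=\chi=\|\nabla f\|$.

**Algorithm 2.1** (NSC algorithm [6, 8, 14]).

**Step 0** Fix constants $0<\gamma_1<\gamma_2<\gamma_3<1<\gamma_4$, $0<\eta_1\le\eta_2<1$, $\kappa_m,\kappa_\delta>0$, $\kappa_s\ge1$, $\kappa_c\in(0,1)$, and powers $\alpha\in(0,1]$, $\beta\in[0,1]$. Take $x_0\in\mathbb{R}^n$, $H_0\in\mathbb{R}^{n\times n}$, $\delta_0>0$ and $k=0$.

**Step 1** Put $\Delta_k=\delta_k^\alpha\chi_k^\beta$. Select a model $m_k$ and a step $s_k$ satisfying

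$$m_k(x_k)=f(x_k),\qquad f(x_k+s)-m_k(x_k+s)\le\kappa_m\|s\|^2\quad\text{for all } s\in\mathbb{R}^n, \tag{2}$$

$$\|s_k\|\le\kappa_s\Delta_k\quad\text{if }\ \delta_k\le\kappa_\delta\chi_k, \tag{3}$$

$$p_k:=m_k(x_k)-m_k(x_k+s_k)\ \ge\ \kappa_c\psi_k\min\left\{\frac{\phi_k}{1+\|H_k\|},\Delta_k\right\}. \tag{4}$$

**Step 2** Let $\rho_k=(f(x_k)-f(x_k+s_k))/p_k$. Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise. Select

$$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k)&\text{if }\rho_k<\eta_1,\\ [\gamma_2\delta_k,\gamma_3\delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\gamma_4\delta_k]&\text{if }\rho_k\ge\eta_2.\end{cases} \tag{5}$$

**Step 3** Select $H_{k+1}\in\mathbb{R}^{n\times n}$, increase $k$ by one and return to Step 1.

Iteration $k$ is *successful* if $\rho_k\ge\eta_1$, and $\mathcal{S}_\ell$ is the set of successful iterations $k\le\ell$. We use the following conditions, which are Assumptions 2.5, 2.7 and 2.6 of [6], respectively.

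**Assumption 2.1.** *There is $\kappa_H>0$ with $\|H_k\|\le\kappa_H$ for every $k$.*

**Assumption 2.2.** *$\min\{\phi_k,\psi_k\}\ge\chi_k$ for every $k$.*

**Assumption 2.3.** *$\alpha+\beta=1$.*

A point with $\chi_k=0$ meets every tolerance, so we end the run at such a point and suppose that $\chi_0>0$. By (4) and Assumption 2.2, every iteration performed then has $p_k>0$. Hence $\rho_k$ is well defined and $f(x_k)$ is nonincreasing.

Define the running minimum $\mu_k=\min_{j\le k}\chi_j$ and the positive constants

$$\tau=\min\left\{\kappa_\delta^\alpha,\ \frac1{1+\kappa_H},\ \frac{(1-\eta_2)\kappa_c}{\kappa_m\kappa_s^2}\right\}^{1/\alpha},\qquad \theta=\min\left\{\gamma_1\tau,\frac{\delta_0}{\chi_0}\right\},\qquad C=\eta_1\kappa_c\theta^\alpha .$$

**Lemma 2.1.** *Under Assumptions 2.1–2.3, every iteration satisfies $\delta_k\ge\theta\mu_k$, and every successful iteration satisfies*

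$$f(x_k)-f(x_{k+1})\ \ge\ C\mu_k^2. \tag{6}$$

**Proof.** By (4), Assumptions 2.1 and 2.2, and $\tau^\alpha\le1/(1+\kappa_H)$,

$$p_k\ \ge\ \kappa_c\chi_k\min\{\tau^\alpha\chi_k,\Delta_k\}. \tag{7}$$

If $\delta_k\le\tau\chi_k$, then (3) applies, and $\Delta_k\le\tau^\alpha\chi_k$ because $\alpha+\beta=1$. From (2) and (7),

$$1-\rho_k=\frac{f(x_k+s_k)-m_k(x_k+s_k)}{p_k}\le\frac{\kappa_m\kappa_s^2\Delta_k^2}{\kappa_c\chi_k\Delta_k}\le\frac{\kappa_m\kappa_s^2\tau^\alpha}{\kappa_c}\le1-\eta_2, \tag{8}$$

so $\delta_{k+1}\ge\delta_k$. If instead $\delta_k>\tau\chi_k$, then $\delta_{k+1}\ge\gamma_1\delta_k\ge\theta\chi_k$. Thus $\delta_{k+1}\ge\min\{\delta_k,\theta\chi_k\}$ always. Since $\delta_0\ge\theta\chi_0$, induction gives $\delta_k\ge\theta\mu_k$.

It follows that $\Delta_k\ge\theta^\alpha\mu_k$. As $\tau\ge\theta$, (7) yields $p_k\ge\kappa_c\theta^\alpha\mu_k^2$. A successful iteration decreases $f$ by at least $\eta_1p_k$, which proves (6). □

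## 3. WCC of the NSC framework for convex functions

Convexity enters only through the following condition.

**Assumption 3.1.** *There is $\kappa_d>0$ with $D_k:=f(x_k)-f_*\le\kappa_d\chi_k$ at every iteration $k$.*

Assumption 3.1 of [6] requires

$$D_k\le\kappa_d\,\omega_k,\qquad\text{where }\ \omega_k=\min\{\chi_k^\alpha,\chi_k^{-\beta}\phi_k,\chi_k^{-\beta}\psi_k\}^{1/\alpha}. \tag{9}$$

This implies our condition, because $\omega_k\le\chi_k$. We can now prove the main result.

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 and 3.1 hold, and let $\epsilon>0$. If $\chi_k>\epsilon$ for $k=0,\dots,\ell$, then*

$$|\mathcal{S}_\ell|\le\frac{2\kappa_d}{C\epsilon}\qquad\text{and}\qquad \ell\,\log\frac1{\gamma_2}\le|\mathcal{S}_\ell|\log\frac{\gamma_4}{\gamma_2}+\log\frac{\delta_0}{\theta\epsilon}. \tag{10}$$

*Consequently, Algorithm 2.1 reaches a point $\bar x$ with $\chi(\bar x)\le\epsilon$ within $\mathcal{O}(\epsilon^{-1})$ iterations, counting both successful and unsuccessful ones.*

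**Proof.** For $j\le k\le\ell$ we have $\chi_j>\epsilon$ and $\kappa_d\chi_j\ge D_j\ge D_k$. Hence $\mu_k\ge\max\{\epsilon,t/\kappa_d\}$ for every $t\le D_k$. The intervals $(D_{k+1},D_k]$ are disjoint subsets of $(0,\infty)$, so (6) gives

$$C|\mathcal{S}_\ell|\ \le\ \sum_{k\in\mathcal{S}_\ell}\int_{D_{k+1}}^{D_k}\frac{dt}{\mu_k^2}\ \le\ \int_0^\infty\frac{dt}{\max\{\epsilon,t/\kappa_d\}^2}\ =\ \frac{2\kappa_d}{\epsilon}. \tag{11}$$

The second inequality in (10) is the usual count of unsuccessful iterations. Lemma 2.1 and (5) give $\theta\epsilon\le\delta_\ell\le\delta_0\gamma_2^{\ell}(\gamma_4/\gamma_2)^{|\mathcal{S}_\ell|}$, and we take logarithms. □

**Remark 1.** Theorem 3.3 of [6] asserts that $\mathcal{O}(\epsilon^{-\max\{1,\alpha/(1-\beta)\}})$ successful iterations suffice to obtain $\min\{\chi(\bar x),\chi(\bar x)^{(1-\beta)/\alpha}\}\le\epsilon$. Its hypotheses include $\alpha+\beta=1$, so the bound is $\mathcal{O}(\epsilon^{-1})$ and the target is $\chi(\bar x)\le\epsilon$. Theorem 3.1 therefore contains it in full. We have not used the continuity of $\phi,\psi,\chi$ or the boundedness of $\chi$, both assumed in [6]. Lipschitz continuity of $\nabla f$ serves only to verify (2) for particular models.

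The gradient bound [6, Corollary 3.4] follows at once.

**Corollary 3.2.** *Suppose that Assumptions 2.1 and 2.3 hold and that $\phi=\psi=\chi=\|\nabla f\|$. Let $f$ be convex with a minimizer $x_*$, and let $R>0$ satisfy $\|x-x_*\|\le R$ whenever $f(x)\le f(x_0)$. Then Algorithm 2.1 reaches $\|\nabla f(x_k)\|\le\epsilon$ within $\mathcal{O}(\epsilon^{-1})$ iterations, of which at most $2R/(C\epsilon)$ are successful.*

**Proof.** Assumption 2.2 holds with equality. By convexity and $f(x_k)\le f(x_0)$,

$$D_k\le\nabla f(x_k)^\top(x_k-x_*)\le R\chi_k.$$

Apply Theorem 3.1 with $\kappa_d=R$. □

When $\nabla f$ is Lipschitz continuous, the corollary covers the following instances of the framework (see [8, 14]):

- the classical trust-region method, with $\alpha=1$, $\beta=0$ and $\delta_k$ the radius;
- ARC, with $\alpha=\beta=1/2$ and $\delta_k$ the reciprocal of the regularization weight;
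- the nonlinear trust-region method with $\alpha=\beta=1/2$.

Since the conclusion quoted in Remark 1 is written for general powers, one may ask whether it survives without Assumption 2.3. The same argument shows that it does. Nothing above depends on this extension.

**Proposition 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold, together with (9) at every iteration. Put $q=\max\{1,\alpha+\beta\}$ and let $\epsilon\in(0,1)$. Then Algorithm 2.1 reaches $\min\{\chi_k,\chi_k^{(1-\beta)/\alpha}\}\le\epsilon$ within $\mathcal{O}(\epsilon^{-q})$ iterations.*

**Proof.** Suppose that the target is missed for $k=0,\dots,\ell$. For these $k$, Assumption 2.2 gives $\omega_k\ge\min\{\chi_k,\chi_k^{(1-\beta)/\alpha}\}>\epsilon$. Redefine $\mu_k=\min_{j\le k}\omega_j$ and $\theta=\min\{\gamma_1\tau,\delta_0/\omega_0\}$.

If $\delta_k\le\tau\omega_k$, then $\delta_k\le\kappa_\delta\chi_k$ and $\Delta_k\le\tau^\alpha\min\{\phi_k,\psi_k\}$. Thus (4) gives $p_k\ge\kappa_c\psi_k\Delta_k$, and (8) holds with $\psi_k$ in place of $\chi_k$. As before, we obtain $\delta_{k+1}\ge\min\{\delta_k,\theta\omega_k\}$ at every iteration, and hence $\delta_k\ge\theta\mu_k$.

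Inequality (7) did not use Assumption 2.3. Since $\mu_k\le\chi_k$, $\mu_k\le\omega_0$ and $|\alpha+\beta-1|\le1$, it shows that a successful iteration satisfies

$$D_k-D_{k+1}\ \ge\ \eta_1\kappa_c\theta^\alpha\mu_k\min\{\mu_k,\mu_k^{\alpha+\beta}\}\ \ge\ C'\mu_k^{1+q},\qquad C'=\frac{\eta_1\kappa_c\theta^\alpha}{\max\{1,\omega_0\}}.$$

By (9), we again have $\mu_k\ge\max\{\epsilon,t/\kappa_d\}$ for $t\le D_k$. Therefore (11) becomes

$$C'|\mathcal{S}_\ell|\ \le\ \int_0^\infty\frac{dt}{\max\{\epsilon,t/\kappa_d\}^{1+q}}\ =\ \Big(1+\frac1q\Big)\frac{\kappa_d}{\epsilon^{q}}.$$

The second inequality in (10) holds with the same proof, so $\ell=\mathcal{O}(\epsilon^{-q})$. □

For $\beta<1$, the exponent $q$ equals $\max\{1,\alpha/(1-\beta)\}$ when $\alpha+\beta\le1$. It is strictly smaller when $\alpha+\beta>1$, since

$$\frac{\alpha}{1-\beta}-(\alpha+\beta)=\frac{\beta(\alpha+\beta-1)}{1-\beta}.$$

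## 4. Conclusions

Under the hypotheses of [6], the $\mathcal{O}(\epsilon^{-1})$ bound for NSC algorithms reduces to two facts about the smallest criticality value $\mu_k$ seen so far. A successful iteration decreases $f$ by at least $C\mu_k^2$, and $\mu_k\ge\max\{\epsilon,D_k/\kappa_d\}$ until the tolerance is met. The integral (11) converts these into the iteration count. Keeping only $\epsilon$ in the maximum and integrating over $[0,D_0]$ gives the familiar nonconvex bound $D_0/(C\epsilon^2)$ on the successful iterations, so the convex proof differs from the nonconvex one by a single term in the integrand.
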